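\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\law}{\overset{\mathrm{law}}{=}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{kor}[defi]{Corollary}
\newtheorem{rem}[defi]{Remark}

\begin{document}

\title{Gaussian Rigidity and Drift Identification for Vector-valued Generalised Ornstein-Uhlenbeck Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask when the law of the noise $G$ and the law of a stationary solution $U$ determine the matrix $\Theta$ in the Langevin equation $dU_t=-\Theta U_t\,dt+dG_t$. We assume only that $U$ is c\`adl\`ag and that its local supremum has a moment of some positive order. We prove that if two real matrices $\Theta$ and $\Theta'$ are compatible with the same pair of laws, then $(\Theta'-\Theta)U$ is a Gaussian process conditionally on the Pinsker $\sigma$-algebra of $U$. This $\sigma$-algebra is trivial, for example, when the remote past of $U$ is trivial. In that case $\Theta$ is identified among all real matrices unless some non-trivial linear combination of the components of $U$ is Gaussian. If in addition $\Theta$ has no imaginary eigenvalues, we describe every ambiguity: it is carried by an independent Gaussian summand and governed by a Riccati identity. For a known noise law and a compact parameter set, we construct an estimator that is strongly consistent under our identification conditions and needs no variance. For drifts without imaginary eigenvalues and under a first moment, we show that it inherits its limiting distribution from bounded functionals of the noise.
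\end{abstract}

\section{Introduction}

The subject of this article is the identification problem for the $n$-dimensional Langevin equation
\begin{equation}\label{langevin}
dU_t=-\Theta U_t\,dt+dG_t,\qquad t\in\R,
\end{equation}
where $U$ is stationary, $G$ has stationary increments, and $\Theta$ is a real matrix.

When $G$ is a Brownian motion, $U$ is the classical Ornstein-Uhlenbeck process. With a general noise, the equation covers essentially every stationary process. This was shown by Viitasaari \cite{Viit} for $n=1$, and by Voutilainen, Viitasaari, Ilmonen, Torres and Tudor \cite{VVITT} in all dimensions. In fact, one process $U$ solves \eqref{langevin} for every $\Theta$, each time with a different noise. The drift therefore has a meaning only relative to information about the noise, and every estimation method rests on the same question. \emph{When do the laws of $G$ and $U$ determine $\Theta$?}

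For general noise, this question has been approached through covariances. In \cite{VVITT}, the drift is shown to solve an algebraic Riccati equation, and it is singled out from the other roots by assuming that it is positive definite. The method was carried over to discrete time in \cite{Vout} and to Vasicek-type models in \cite{ILRSV}. The univariate discrete time processes for which covariances fail were described in \cite{VVI}. All these works need finite variance. They also leave open whether the discarded roots are true ambiguities of the model, or whether they only reflect the use of covariances. Already for $n=1$, covariances cannot separate $\theta$ from $-\theta$.

More is known when the input consists of independent variables. A non-Gaussian linear process then determines its filter up to scale and delay, under conditions given by Findley \cite{Findley} and Cheng \cite{Cheng} for finite variance, and by Gouri\'eroux and Zako\"ian \cite{GZ} for domains of attraction of stable laws. Recke and Hansen \cite{RH} use cumulants to identify a generic drift, up to a scalar, from the marginal law of $U$ when $G$ is a non-Gaussian L\'evy process with independent coordinates. These results do not require the law of the input to be known, but independence over time is essential to them.

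We show that the role of the Gaussian law has nothing to do with independence. Suppose that the local supremum of $U$ has a moment of some order $p>0$. Our main result, Theorem \ref{main}, says that if two real matrices $\Theta$ and $\Theta'$ give noises with the same law, then $(\Theta'-\Theta)U$ is Gaussian conditionally on the zero-entropy part of $U$. No mixing or ergodicity is assumed, and the matrices need not be symmetric or stable. Finite conditional variance is part of the conclusion. When the zero-entropy part is trivial and $\Theta$ has no imaginary eigenvalues, Theorem \ref{exact} gives a necessary and sufficient condition for ambiguity: the other roots of the Riccati equation can matter only through an independent Gaussian summand of $U$. Theorem \ref{definite} settles the positive definite setting of \cite{VVITT} under the same small moment. These results lead to a minimum distance estimator for a known noise law.

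The proof regards an ambiguity as a linear filter that preserves the law of $U$. Together with the time shift, this filter generates an action of $\Z^2$, and the conclusion resembles the positive entropy rigidity theorem of Rudolph \cite{Rudolph}. Under second moment assumptions, Gaussian limits for oscillatory linear functionals are known in harmonic crystals \cite{DKS} and for Fourier transforms \cite{PW,Bj}. Such central limit theorems are not available without a variance. Instead, we add an independent Gaussian field with the same dispersion relation and study its conditional expectation given the sum. This is square integrable however heavy the tails of $U$ are. Gaussian perturbations and their scores are familiar from information theory, see e.g. \cite{Barron}. We show that the conditional expectation is affine by comparing convolutions of spectral measures on Wiener chaoses, a device from the ergodic theory of Gaussian systems \cite{FS,LPT}. What remains is perfectly recoverable from the noisy observation, in the sense of Furstenberg \cite{Furst}, and Shannon's capacity bound shows that it has zero entropy.

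Section \ref{sec:main} contains the results, with a discussion of the exceptional processes in Subsection \ref{sub:exception} and examples in Subsection \ref{sub:examples}. The proofs are collected in Section \ref{sec:proofs}.

\section{Identification in multidimensional Langevin equations}\label{sec:main}

Throughout, $U=(U_t)_{t\in\R}$ is a strictly stationary $\R^n$-valued process with c\`adl\`ag paths, and
\begin{equation}\label{moment}
\e\sup_{t\in[0,1]}\Vert U_t\Vert^p<\infty\qquad\text{for some }p\in(0,1].
\end{equation}
We realise $U$ on its canonical space, denote the time shifts by $\tau_t$, and put $\tau=\tau_1$. Constants count as Gaussian variables. The notation $\Theta>0$ means that $\Theta$ is symmetric and positive definite.

\begin{defi}
For $\Theta\in\R^{n\times n}$, let
$$
G^\Theta_t=U_t-U_0+\Theta\int_0^tU_s\,ds
$$
be the noise with which $U$ solves \eqref{langevin}. We write $\Theta\sim\Theta'$ if the processes $G^\Theta$ and $G^{\Theta'}$ have the same law.
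\end{defi}

Thus $\Theta\sim\Theta'$ means that the two drifts cannot be told apart even if the laws of both the noise and the solution are known completely.

We call $\Theta$ \emph{hyperbolic} if it has no eigenvalues on the imaginary axis. Then $(i\lambda+\Theta)^{-1}=\int e^{-i\lambda s}\kappa(s)\,ds$ for an exponentially decaying matrix function $\kappa$. For hyperbolic $\Theta$, condition \eqref{moment} follows from the same condition on $G$, and the stationary solution is $U_t=\int\kappa(t-s)\,dG_s$.

The entropy rate of a finite-valued random variable $\zeta$ is
$$
h(\zeta)=\lim_{q\to\infty}\frac1qH(\zeta\circ\tau,\ldots,\zeta\circ\tau^q),
$$
where $H$ is the Shannon entropy. The \emph{Pinsker $\sigma$-algebra} $\Pi$ consists of the events whose indicators have zero entropy rate. We call $U$ a \emph{K-process} if $\Pi$ is trivial. This is the case if the remote past $\bigcap_t\sigma(U_s:s\le t)$ is trivial. It is also the case if $U$ is a shift-equivariant functional of the increments of a L\'evy process, because factors of i.i.d. sequences have trivial Pinsker $\sigma$-algebras (see \cite{Rokhlin} for both facts). In particular, a K-process may have long memory.

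\begin{theorem}\label{main}
Assume \eqref{moment}, and let $\Theta$ and $\Theta'$ be arbitrary real matrices with $\Theta\sim\Theta'$. Then the conditional law of the process $(\Theta'-\Theta)U$ given $\Pi$ is almost surely Gaussian.
\end{theorem}

Considering a non-zero row of $\Theta'-\Theta$ gives the following.

\begin{kor}\label{ident}
Let $U$ be a K-process satisfying \eqref{moment}, and suppose that $a^\top U$ is not a Gaussian process for any $a\ne0$. Then $\Theta\sim\Theta'$ implies $\Theta=\Theta'$.
\end{kor}

For K-processes and hyperbolic drifts, we can describe all the ambiguities.

\begin{theorem}\label{exact}
Let $U$ be a K-process satisfying \eqref{moment}, let $\Theta$ be hyperbolic, and let $\Theta'\in\R^{n\times n}$. Then $\Theta\sim\Theta'$ if and only if $U=V+R$ for independent stationary processes $V$ and $R$ such that
\begin{itemize}
\item[(1)] $(\Theta'-\Theta)R=0$;
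\item[(2)] $V$ is centred, mean-square continuous and Gaussian, and its spectral measure $F$ satisfies
\begin{equation}\label{riccati}
(i\lambda+\Theta')F(d\lambda)(i\lambda+\Theta')^*=(i\lambda+\Theta)F(d\lambda)(i\lambda+\Theta)^*.
\end{equation}
\end{itemize}
\end{theorem}

\begin{rem}
Integrating \eqref{riccati} against $|e^{it\lambda}-1|^2/\lambda^2$ equates the covariance matrices at time $t$ of the two noises of $V$. For symmetric drifts, this says that $\Theta'$ is a root of the algebraic Riccati equation of \cite{VVITT}, written for $V$.
\end{rem}

Among positive definite matrices even the Gaussian ambiguity disappears, and no assumption on $\Pi$ is needed.

\begin{theorem}\label{definite}
Assume \eqref{moment}. If $\Theta,\Theta'>0$ and $\Theta\sim\Theta'$, then $(\Theta'-\Theta)U=0$ almost surely.
\end{theorem}

We turn to estimation. Suppose that $U$ is observed on $[0,T]$, that the law of $G=G^\Theta$ is known, and that $\Theta$ lies in a given compact subset $\mathcal P$ of a linear space $\mathbb M$ of matrices. We consider two settings.
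\begin{itemize}
\item[(A)] $\mathbb M=\R^{n\times n}$, $U$ is a K-process, and $a^\top U$ is not Gaussian for any $a\neq0$.
\item[(B)] $\mathbb M$ is the space of symmetric matrices, every element of $\mathcal P$ is positive definite, $U$ is ergodic, and $\p(a^\top U_0\ne0)>0$ for every $a\ne0$.
\end{itemize}
Let $\ell_1,\ell_2,\ldots$ enumerate the finite sums $\ell(g)=\sum_ia_i^\top g(t_i)$ with rational vectors $a_i$ and rational times $t_i\ge0$. Let $s_j$ be the largest time in $\ell_j$, let $b_j$ be the sum of the norms of its coefficients, and put $\omega_j=2^{-j}(1+s_j)^{-1}(1+b_j)^{-1}$. For a matrix $\Xi$, define the square-summable sequences
\begin{align*}
\Psi(\Xi)&=\Big(\omega_j\,\e\exp\big(i\ell_j(G^\Xi)\big)\Big)_{j\ge1},\\
\hat\Psi_T(\Xi)&=\Big(\frac{\omega_j}T\int_0^{(T-s_j)^+}\exp\big(i\ell_j(G^\Xi_{s+\cdot}-G^\Xi_s)\big)\,ds\Big)_{j\ge1}.
\end{align*}
We regard the space $l^2$ of such sequences as a real Hilbert space. The function $\hat\Psi_T$ is computed from the observations, and $\Psi_0=\Psi(\Theta)$ from the law of the noise. The following estimator is of the empirical characteristic function type, cf. \cite{Feuer}.

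\begin{defi}
The estimator $\hat\Theta_T$ is any measurable minimiser of $\Vert\hat\Psi_T(\Xi)-\Psi_0\Vert$ over $\Xi\in\mathcal P$.
\end{defi}

\begin{theorem}\label{estimation}
Assume \eqref{moment} and either (A) or (B).
\begin{itemize}
\item[(1)] We have $\hat\Theta_T\to\Theta$ almost surely.
\item[(2)] Suppose in addition that \eqref{moment} holds with $p=1$, and that $\Theta$ is hyperbolic and interior to $\mathcal P$ in $\mathbb M$. Then the derivative $\Lambda:\mathbb M\to l^2$ of $\Psi$ at $\Theta$ exists and is injective. If $l(T)(\hat\Psi_T(\Theta)-\Psi_0)$ converges in law to $X$ in $l^2$ for some rate function $l(T)$, then
$$
l(T)(\hat\Theta_T-\Theta)\overset{\mathrm{law}}{\longrightarrow}-(\Lambda^*\Lambda)^{-1}\Lambda^*X.
$$
\end{itemize}
\end{theorem}

\begin{rem}
The sequence $\hat\Psi_T(\Theta)$ consists of averages of bounded functionals of the noise alone. Our estimator uses the law of $G$, whereas the estimator of \cite{VVITT} uses only one covariance matrix. In return, it needs no variance, and in setting (A) it needs neither symmetry nor stability. We make no claim about efficiency.
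\end{rem}

\subsection{On the exceptional processes}\label{sub:exception}

Let $n=1$ and $\theta\neq0$. By Theorem \ref{exact}, a K-process satisfying \eqref{moment} has $\theta\sim-\theta$ if and only if it is centred and Gaussian. In other words, invariance in law under the single all-pass filter $(i\lambda-\theta)/(i\lambda+\theta)$ characterises the centred Gaussian processes in this class.

The conditioning in Theorem \ref{main} cannot be dropped. If $\varphi$ is uniform on $[0,2\pi)$, then $U_t=\cos(t+\varphi)$ also has $\theta\sim-\theta$. Moreover, the conditional covariance can be random even when $U$ is ergodic. To see this, let $Z$ be a classical stationary Ornstein-Uhlenbeck process independent of $\varphi$, and put
$$
U_t=Z_t\begin{bmatrix}\cos(t+\varphi)\\ \sin(t+\varphi)\end{bmatrix},\qquad
\Theta_\pm=\begin{bmatrix}\pm1&1\\-1&\pm1\end{bmatrix}.
$$
Then $dG^{\Theta_\pm}_t=(\cos(t+\varphi),\sin(t+\varphi))^\top(dZ_t\pm Z_t\,dt)$, so $\Theta_+\sim\Theta_-$. Given $\Pi$, the vector $U_0$ is Gaussian on a random line.

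\subsection{Application to non-Gaussian processes}\label{sub:examples}

Let $\Theta$ be hyperbolic, and suppose that $U_0$ is not concentrated on an affine hyperplane. Then \eqref{moment} and (A) hold for each of the following noises:
\begin{itemize}
\item a L\'evy process with no Brownian part and a moment of some positive order;
\item a vector of independent linear fractional $\alpha$-stable motions with $1<\alpha<2$ and self-similarity indices in $(1/\alpha,1)$;
\item a vector of independent Hermite processes of a common order $q\ge2$, with any self-similarity indices in $(1/2,1)$.
\end{itemize}
Indeed, in each case $U$ is an equivariant functional of the increments of a L\'evy process. The variable $a^\top U_0$ is, respectively, infinitely divisible without a Gaussian part, $\alpha$-stable, or an element of the $q$th Wiener chaos. Hence it is Gaussian only if it is constant (see \cite{NP} for the last case). In all these models, $\Theta$ is therefore identified among all real matrices, and $\hat\Theta_T$ is strongly consistent.

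For weakly dependent noise we obtain the standard rate, even if the variance is infinite. Let $\alpha(k)$ be the strong mixing coefficient between the increments of $G$ before time $0$ and those after time $k$.

\begin{kor}\label{clt}
Assume (A) or (B), let \eqref{moment} hold with $p=1$, and let $\Theta$ be hyperbolic and interior to $\mathcal P$ in $\mathbb M$. If $\sum_k\alpha(k)<\infty$, then $\sqrt T(\hat\Theta_T-\Theta)$ converges in law to a centred Gaussian matrix.
\end{kor}

\section{Proofs}\label{sec:proofs}

Subsection \ref{sub:entropy} collects auxiliary results, and Subsection \ref{sub:core} contains the central rigidity argument. We apply it to Theorem \ref{main} in Subsection \ref{sub:main}. The other identification results are proved in Subsection \ref{sub:other}, and the results on the estimator in Subsection \ref{sub:est}. All $\sigma$-algebras are understood modulo null sets.

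\subsection{Auxiliary results}\label{sub:entropy}

We say that a real random variable is \emph{Gaussian given} $\mathcal C$ if its conditional law given $\mathcal C$ is almost surely Gaussian. Weak limits of Gaussian laws are Gaussian. Hence this property passes to limits in probability (take an almost surely convergent subsequence). It also passes to the intersection of a decreasing sequence of $\sigma$-algebras, by the reverse martingale theorem.

In this subsection and the next, $\tau$ is any automorphism of a standard probability space $(\Omega,\F,\p)$, and $\Pi$ is its Pinsker $\sigma$-algebra. We use the following classical facts \cite{Rokhlin}, which do not require ergodicity. The $\sigma$-algebra $\Pi$ is the same for all powers $\tau^q$, $q\geq1$, and it is invariant under every automorphism commuting with $\tau$. Eigenfunctions of $\tau$ are $\Pi$-measurable. For finite-valued $\zeta$, put $\zeta_q^-=\sigma(\zeta\circ\tau^{-jq}:j\ge1)$. Then the remote past of the sequence $(\zeta\circ\tau^j)$ is contained in $\Pi$, and Pinsker's formula for $\tau^q$ gives $H(\zeta\mid\Pi\vee\zeta_q^-)=H(\zeta\mid\zeta_q^-)$.

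\begin{lemma}\label{pinsker}
\begin{itemize}
\item[(1)] If $\zeta$ is finite-valued, then $\e[f(\zeta)\mid\Pi\vee\zeta_q^-]\to\e[f(\zeta)\mid\Pi]$ in $L^1$ as $q\to\infty$, for every function $f$.
\item[(2)] If $\F'$ is a $\tau$-invariant $\sigma$-algebra, then every $\F'$-measurable variable has the same conditional law given $\Pi$ as given $\Pi\cap\F'$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\zeta$ be finite-valued and $\F'$-measurable, and let $\mathcal T\subset\Pi\cap\F'$ be its remote past. Then
$$
H(\zeta\mid\Pi)\ge H(\zeta\mid\Pi\vee\zeta^-_q)=H(\zeta\mid\zeta_q^-)\ge H(\zeta\mid\zeta\circ\tau^{-j},\,j\ge q).
$$
The last term tends to $H(\zeta\mid\mathcal T)\ge H(\zeta\mid\Pi\cap\F')\ge H(\zeta\mid\Pi)$. Thus all these inequalities become equalities in the limit. The equality $H(\zeta\mid\Pi\cap\F')=H(\zeta\mid\Pi)$ gives (2). Taking $\F'=\F$, we see that the conditional mutual information $I(\zeta;\zeta_q^-\mid\Pi)$ tends to zero, and Pinsker's inequality gives (1).
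\end{proof}

\begin{lemma}\label{quantise}
Let $X$ be $\mathbb C^d$-valued with $\e\Vert X\Vert^p<\infty$, and let $\varepsilon>0$. There is a countably-valued function $Q$ of $X$ such that $H(Q)<\varepsilon$ and $X-Q$ is bounded.
\end{lemma}

\begin{proof}
Round $X$ to a lattice point $[X]$. This variable has a logarithmic moment and hence finite entropy. The entropy of $Q=[X]\mathbf 1_{\{\Vert[X]\Vert>c\}}$ is a tail of the series defining $H([X])$, plus the term $-\p(Q=0)\log\p(Q=0)$. Both tend to zero as $c\to\infty$.
\end{proof}

\begin{lemma}\label{channel}
Let $Q$ be countably-valued, and let $b$ be $\mathbb C^d$-valued with $\Vert b\Vert\le c_0$. Let $(\eta_j)_{j\in\Z}$ be i.i.d. standard complex Gaussian vectors independent of $\F$. For $\sigma>0$, put $Q_j=Q\circ\tau^j$ and $O_j=b\circ\tau^j+\sigma\eta_j$. If a finite-valued $\F$-measurable variable $\zeta$ is measurable with respect to $\Pi\vee\sigma(Q_j,O_j:j\in\Z)$, then
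$$
h(\zeta)\le H(Q)+c_0^2/\sigma^2.
$$
In particular, $h(\zeta)\le H(Q)$ if $\zeta$ is measurable with respect to $\Pi\vee\sigma(Q_j:j\in\Z)$.
\end{lemma}

\begin{proof}
Let $\delta>0$. By martingale convergence, there are a finite-valued $\Pi$-measurable $\pi$ and an integer $m$ with $H(\zeta\mid\pi,Q_j,O_j,|j|\le m)<\delta$. Let $\boldsymbol\zeta$ and $\boldsymbol\pi$ be the blocks of the shifts of $\zeta$ and $\pi$ with indices $1,\ldots,q$. Let $\mathbf Q$ and $\mathbf O$ be the blocks with indices $1-m,\ldots,q+m$. By stationarity,
$$
H(\boldsymbol\zeta)\le H(\boldsymbol\pi)+H(\mathbf Q)+I(\boldsymbol\zeta;\mathbf O\mid\boldsymbol\pi,\mathbf Q)+q\delta.
$$
The third term is at most $I(\F;\mathbf O)$. This is in turn at most the mean relative entropy of the conditional law of $\mathbf O$ given $\F$ with respect to the law of the noise block $(\sigma\eta_j)$, which is at most $(q+2m)c_0^2/\sigma^2$. Since $h(\pi)=0$, it remains to divide by $q$ and to let $q\to\infty$ and $\delta\to0$. The last claim is the case $b=0$.
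\end{proof}

\subsection{A rigidity result for commuting automorphisms}\label{sub:core}

For a smooth compactly supported function $g$, write $\check g(s)=\frac1{2\pi}\int e^{is\lambda}g(\lambda)\,d\lambda$. If $g$ is supported in an interval $J$ of length less than $2\pi$, then $g(\lambda)=\sum_{l\in\Z}\check g(l)e^{-il\lambda}$ on $J$. For $X\in L^p$ we then put
$$
g(\tau)X=\sum_{l\in\Z}\check g(l)\,X\circ\tau^{-l}.
$$
The coefficients decay rapidly, so the series converges almost surely and in $L^p$. By the spectral theorem, $\Vert g(\tau)X\Vert_{L^2}\le\sup|g|\,\Vert X\Vert_{L^2}$.

\begin{prop}\label{core}
Let $S$ be an automorphism commuting with $\tau$. For $r=1,\ldots,d$, let $X^{(r)}\in L^p$ be complex-valued, let $J_r$ be an open interval of length less than $2\pi$, let $\chi_r\in C_c^\infty(J_r)$, and let $\phi_r:J_r\to\R$ be real-analytic and not affine. Put $g_{r,k}=\chi_re^{ik\phi_r}$, and suppose that
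\begin{equation}\label{dispersion}
X^{(r)}\circ S^k-g_{r,k}(\tau)X^{(r)}\quad\text{is $\Pi$-measurable for all $r$ and all $k\in\Z$.}
\end{equation}
Then $x=\re\sum_rX^{(r)}$ is Gaussian given $\Pi$.
\end{prop}

\begin{proof}
\textbf{Step 1: an auxiliary Gaussian field.}
With $\eta$ as in Lemma \ref{channel}, define
$$
W^{(r)}_{k,j}=\sum_l\check g_{r,k}(l)\,\eta^{(r)}_{j-l},\qquad(k,j)\in\Z^2.
$$
The $d$ fields are independent and circularly symmetric. By Parseval's identity,
$$
\e\,W^{(r)}_{k,j}\overline{W^{(r)}_{k',j'}}=\frac1{2\pi}\int|\chi_r(\lambda)|^2e^{i(k-k')\phi_r(\lambda)+i(j-j')\lambda}\,d\lambda,
$$
so they are stationary. Consider the curves $\lambda\mapsto(\phi_r(\lambda),\lambda)$ and their reflections through the origin. Each of these $2d$ curves is the graph of a non-affine analytic function. Let $\Gamma$ be the union of their images in the torus $(\R/2\pi\Z)^2$, and let $\nu$ be the sum of the corresponding images of Lebesgue measure. Then $\nu$ is non-atomic and carried by $\Gamma$. The spectral measures of the variables $W^{(r)}_{k,j}$ and of their conjugates are absolutely continuous with respect to $\nu$.

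We claim that
\begin{equation}\label{singular}
(\mu*\nu)(\Gamma)=0\quad\text{for every finite non-atomic measure $\mu$ on the torus.}
\end{equation}
It suffices to show that $\nu(\Gamma-u)>0$ for only countably many $u$. For such a point $u$ there are a lift $(\beta,\alpha)\in\R^2$ and two of our graphs, say of $\phi$ on $J$ and of $\tilde\phi$ on $\tilde J$, such that $\tilde\phi(\lambda+\alpha)=\phi(\lambda)+\beta$ on a set of positive measure. By analyticity, this holds on the whole interval $J\cap(\tilde J-\alpha)$. Hence $\tilde\phi'(\lambda_0+\alpha)=\phi'(\lambda_0)$ for some rational $\lambda_0$. Since $\tilde\phi'$ is analytic and not constant, this leaves countably many values of $\alpha$, and each determines $\beta$. This proves \eqref{singular}.

\textbf{Step 2: conditional expectations are affine in $W$.}
We work on the product of $\Omega$ and the canonical space of $W$, with the diagonal action of $\Z^2$. Fix $\sigma>0$, and put
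$$
Y^{(r)}_{k,j}=X^{(r)}\circ S^k\tau^j+\sigma W^{(r)}_{k,j},\qquad\mathcal Y=\Pi\vee\sigma(Y),\qquad\mathcal C_\sigma=\F\cap\mathcal Y.
$$
Let $\mathcal W$ be the real first chaos of $W$, and let $\mathcal L=L^2(\Pi)\otimes\mathcal W$ be the closed span of the products of its elements with real square integrable $\Pi$-measurable variables. We claim that
\begin{equation}\label{affine}
\e[\xi\mid\mathcal Y]\in L^2(\F)\oplus\mathcal L\qquad\text{for every }\xi\in\mathcal L.
\end{equation}

After complexification, let $P_\Gamma$ be the spectral projection of the action onto $\Gamma$. It fixes $\mathcal W$. It also commutes with $\e[\,\cdot\mid\mathcal Y]$, because $\mathcal Y$ is invariant. Hence it fixes $\e[\xi\mid\mathcal Y]$ for $\xi\in\mathcal W$.

The whole $L^2$ space is the orthogonal sum over $q\ge0$ of the invariant subspaces $L^2(\F)\otimes\mathcal W_q$, where the $q$th chaos $\mathcal W_q$ embeds equivariantly into $\mathcal W^{\otimes q}$. An elementary tensor $f\otimes\xi_1\otimes\cdots\otimes\xi_q$ has a spectral measure that is absolutely continuous with respect to $\mu_f*\nu^{*q}$, where $\mu_f$ is the spectral measure of $f$. If $q\ge2$, then $\mu_f*\nu^{*(q-1)}$ is non-atomic. The same is true if $q=1$ and $f\perp L^2(\Pi)$, since all joint eigenfunctions of $S$ and $\tau$ lie in $L^2(\Pi)$. In both cases, \eqref{singular} shows that $P_\Gamma$ annihilates the tensor. Thus the range of $P_\Gamma$ lies in the complexification of $L^2(\F)\oplus\mathcal L$. This proves \eqref{affine} for $\xi\in\mathcal W$. The general case follows on multiplying by bounded $\Pi$-measurable variables and taking limits of sums.

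\textbf{Step 3: $x$ is Gaussian given $\mathcal C_\sigma$.}
Given $\F$, the elements of $\mathcal L$ are jointly centred Gaussian, with $\Pi$-measurable covariances. Gaussian integration by parts therefore gives
\begin{equation}\label{stein}
\e\big[\xi f(\xi'+v)B\big]=\e\big[\e[\xi\xi'\mid\Pi]\,f'(\xi'+v)B\big].
\end{equation}
Here $\xi,\xi'\in\mathcal L$, the function $f$ is smooth and bounded with a bounded derivative, $B$ is bounded and $\F$-measurable, and $v$ is any real $\F$-measurable variable. No moment of $v$ is required.

Write $y=\re\sum_rY^{(r)}_{0,0}=x+\xi_0$, where $\xi_0\in\mathcal W$. Let $\mathcal R$ be the $L^2$ closure of $\{\e[\xi\mid\mathcal Y]:\xi\in\mathcal L\}$, let $Z$ be the orthogonal projection of $\arctan y$ onto $\mathcal R$, and put $c=\e[(1+y^2)^{-1}\mid\Pi]\in(0,1]$. For $\xi\in\mathcal L$ and $\rho=\e[\xi\mid\mathcal Y]$, formula \eqref{stein} gives
$$
\e[\xi Z]=\e[\rho Z]=\e[\rho\arctan y]=\e[\xi\arctan y]=\e[\xi\,c\,\xi_0].
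$$
Together with \eqref{affine}, this shows that $Z=c\xi_0+v$ for some $v\in L^2(\F)$. Consequently,
$$
y-Z/c=x-v/c.
$$
The left side is $\mathcal Y$-measurable and the right side is $\F$-measurable. Thus $y-Z/c$ is $\mathcal C_\sigma$-measurable.

Now let $B$ be bounded and $\mathcal C_\sigma$-measurable, and let $\theta\in\R$. Since $\e[\xi c\xi_0\mid\Pi]=\e[\xi Z\mid\Pi]=\e[\rho Z\mid\Pi]$, another application of \eqref{stein} gives
$$
\e[\rho e^{i\theta Z}B]=\e[\xi e^{i\theta Z}B]=i\theta\,\e\big[\e[\rho Z\mid\Pi]\,e^{i\theta Z}B\big].
$$
Let $\rho\to Z$ in $L^2$. It follows that the conditional characteristic function $\psi$ of $Z$ given $\mathcal C_\sigma$ satisfies $\psi'(\theta)=-\theta\,\e[Z^2\mid\Pi]\,\psi(\theta)$. Hence $Z$, and therefore $y$, is Gaussian given $\mathcal C_\sigma$. As $\xi_0$ is independent of $\F\supset\mathcal C_\sigma$,
$$
\e[e^{i\theta x}\mid\mathcal C_\sigma]=e^{\theta^2\e\xi_0^2/2}\,\e[e^{i\theta y}\mid\mathcal C_\sigma].
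$$
The right side is the exponential of a quadratic polynomial in $\theta$, so $x$ is Gaussian given $\mathcal C_\sigma$.

\textbf{Step 4: letting $\sigma\to\infty$.}
The $\sigma$-algebras $\mathcal C_\sigma$ decrease in $\sigma$. Indeed, for $\sigma'>\sigma$ the field $\sigma'W$ has the law of $\sigma W+W'$, where $W'$ is an independent Gaussian field. If an event of $\F$ is almost surely determined by $\Pi$ and $Y+W'$, then by Fubini's theorem we may fix a value of $W'$, and the event belongs to $\mathcal C_\sigma$. Hence $x$ is Gaussian given $\mathcal C_\infty=\bigcap_{\sigma\in\mathbb N}\mathcal C_\sigma\supset\Pi$.

Let $\zeta$ be the indicator of an event in $\mathcal C_\infty$, and let $\varepsilon>0$. By Lemma \ref{quantise}, $(X^{(1)},\ldots,X^{(d)})=Q+b$ with $H(Q)<\varepsilon$ and $\Vert b\Vert\le c_0$. In the notation of Lemma \ref{channel}, assumption \eqref{dispersion} says that
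$$
Y^{(r)}_{k,j}-\sum_l\check g_{r,k}(l)\,(Q_{j-l}+O_{j-l})^{(r)}
$$
is $\Pi$-measurable. That lemma therefore gives $h(\zeta)\le\varepsilon+c_0^2/\sigma^2$ for every $\sigma\in\mathbb N$. Letting $\sigma\to\infty$ and then $\varepsilon\to0$, we obtain $h(\zeta)=0$. Thus $\mathcal C_\infty=\Pi$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{sub:main}

We return to the process $U$. By \eqref{moment} and the Borel-Cantelli lemma, its paths grow at most polynomially. For an open set $J\subset\R$, let $\mathcal D(J)$ be the space of smooth complex row vector functions $w(\lambda)$ of length $n$ with compact support in $J$. Put
$$
U[w]=\int\check w(s)U_{-s}\,ds,\qquad\text{so that}\qquad U[w]\circ\tau_t=U[e^{it\lambda}w].
$$
Fix an integer $L>1/p$. If $w$ is supported in a fixed compact set, then $\Vert\check w(s)\Vert\le C\Vert w\Vert_{C^L}(1+|s|)^{-L}$. Splitting the integral into unit intervals and using the subadditivity of $u\mapsto u^p$, we get
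\begin{equation}\label{continuity}
\e\sup_{t\in[0,1]}\big|U[w]\circ\tau_t\big|^p\le C\Vert w\Vert_{C^L}^p.
\end{equation}
If $J$ is an interval of length less than $2\pi$, expanding $g$ in its Fourier series now gives
\begin{equation}\label{multiplier}
U[gw]=g(\tau)U[w]\qquad\text{for }g\in C_c^\infty(J),\ w\in\mathcal D(J).
\end{equation}
A stationary c\`adl\`ag process is almost surely continuous at each fixed time. Hence, for $\chi\in C_c^\infty(\R)$ with $\chi(0)=1$,
\begin{equation}\label{approx}
U\Big[\chi(\varepsilon\lambda)\sum_je^{it_j\lambda}a_j^\top\Big]\longrightarrow\sum_ja_j^\top U_{t_j}\qquad\text{almost surely as }\varepsilon\to0.
\end{equation}
Finally, integration by parts gives, for every matrix $\Xi$ and every $v\in\mathcal D(\R)$,
\begin{equation}\label{noise}
\int\check v'(-s)G^\Xi_s\,ds=U[v(i\lambda+\Xi)].
\end{equation}

Given real matrices $\Theta$ and $A$, put
$$
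K(\lambda)=(i\lambda+\Theta)^{-1}A,\qquad M=\Phi(K),\qquad\text{where }\Phi(z)=1+z\ \text{ or }\ \Phi(z)=e^z.
$$
The second choice of $\Phi$ is needed only for Theorem \ref{estimation}(2). Let $E\subset\R$ be a finite set containing all points at which $i\lambda+\Theta$ is singular. We say that \emph{$M$ preserves $U$ off $E$} if
\begin{equation}\label{inv}
(U[wM])_{w\in\mathcal D(\R\setminus E)}\law(U[w])_{w\in\mathcal D(\R\setminus E)}.
\end{equation}
If $\Theta\sim\Theta'$ and $A=\Theta'-\Theta$, then \eqref{inv} holds for $M=I+K=(i\lambda+\Theta)^{-1}(i\lambda+\Theta')$. This follows from \eqref{noise} with $v=w(i\lambda+\Theta)^{-1}$. Theorem \ref{main} is thus a consequence of the next proposition.

\begin{prop}\label{filter}
If $M$ preserves $U$ off a finite set, then the conditional law of $AU$ given $\Pi$ is almost surely Gaussian.
\end{prop}

\begin{proof}
\textbf{Step 1: spectral decomposition.}
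Consider the number of distinct eigenvalues $z$ of $K(\lambda)$, and the number of those with $|\Phi(z)|=1$. The latter condition describes a circle or a line. By the Tarski-Seidenberg theorem, the level sets of both numbers are finite unions of points and intervals. We enlarge $E$ by finitely many points so that $M$ is invertible off $E$ and both numbers are locally constant there.

Every point off $E$ then lies in an open interval $J\subset\R\setminus E$ of length less than $2\pi$ on which
$$
K=\sum_r(z_rP_r+D_r).
$$
Here the Riesz projections $P_r$, the eigenvalues $z_r=\tr(KP_r)/\tr P_r$ and the nilpotent parts $D_r$ are real-analytic. With $m_r=\Phi(z_r)$, we have
$$
P_rM=m_rP_r+N_r,
$$
where $N_r=D_r$ or $N_r=m_r(e^{D_r}-I)$, according to the choice of $\Phi$. In both cases, $N_r=N_rP_r=P_rN_r$ is nilpotent, and $D_r$ is a polynomial in $N_r$ with analytic coefficients and no constant term. The analytic function $|m_r|^2-1$ vanishes either identically or nowhere on $J$, since an isolated zero would change the second of our two numbers.

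Suppose that $m_r=e^{i\phi_r}$ with $\phi_r$ real and affine. Then $z_r$ equals $e^{i\phi_r}-1$ or, up to a constant, $i\phi_r$. It extends to an entire function, and the identity $\det(z_r(\lambda)(i\lambda+\Theta)-A)=0$ persists for all $\lambda$. Since $K(\lambda)\to0$ as $\lambda\to\infty$, also $z_r(\lambda)\to0$. For functions of these two forms, this forces $z_r\equiv0$. Thus the phase $\phi_r$ is not affine whenever $|m_r|\equiv1$ and $z_r\not\equiv0$.

\textbf{Step 2: a second automorphism.}
Let $\F'$ be generated by the variables $U[w]$, $w\in\mathcal D(\R\setminus E)$. By \eqref{continuity}, a countable dense family of rows suffices to generate it. We take this family to be stable under multiplication by $M^{\pm1}$ and $e^{\pm i\lambda}$, and pass to the canonical space of the corresponding variables. By \eqref{inv}, this factor carries an automorphism $S$ that commutes with $\tau$ and satisfies
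$$
U[w]\circ S=U[wM],\qquad w\in\mathcal D(\R\setminus E).
$$
The Pinsker $\sigma$-algebra of the factor is $\Pi'=\Pi\cap\F'$.

\textbf{Step 3: eigenvalues off the unit circle, and nilpotent parts.}
Fix $J$ and $r$, drop the index $r$, and let $w\in\mathcal D(J)$. If $|m|\neq1$ on $J$, then $wPM^k\to0$ with all derivatives, either as $k\to\infty$ or as $k\to-\infty$. The law of $U[wPM^k]$ does not depend on $k$, so $U[wP]=0$ by \eqref{continuity}. Since $w$ is arbitrary, also $U[wN]=0$.

Suppose next that $|m|\equiv1$. We show by downward induction on $j\geq1$ that $U[wN^j]$ is $\Pi'$-measurable for all $w\in\mathcal D(J)$. This is trivial for $j\ge n$. Assume it for all exponents larger than $j$, and put
$$
X=U[wN^{j-1}P],\qquad X'=U[m^{-1}wN^j].
$$
Choose $\chi\in C_c^\infty(J)$ with $0\le\chi\le1$ and $\chi=1$ on the support of $w$, and put $g_k=\chi m^k$. We expand $PM^k=(mP+N)^k$ for $k\geq 1$ and use \eqref{multiplier}. Modulo $\Pi'$-measurable variables, this gives
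$$
X\circ S^k\equiv g_k(\tau)X+k\,U[m^{k-1}wN^j]\equiv g_k(\tau)X+k\,X'\circ S^k.
$$
By Lemma \ref{quantise}, $X=Q+b$ with $H(Q)<\varepsilon$ and $b$ bounded. The variables $X\circ S^k$ are tight, and the variables $g_k(\tau)b$ are bounded in $L^2$. Dividing by $k$, we find that $X'\circ S^k-F_k\to0$ in probability, for some variables $F_k$ measurable with respect to $\Pi'\vee\sigma(Q\circ\tau^l:l\in\Z)$.

Let $f$ be the indicator of a half-plane whose boundary has no mass under the law of $X'$. Then $\p(f(X'\circ S^k)\ne f(F_k))\to0$. Since $S$ commutes with $\tau$, Fano's inequality and Lemma \ref{channel} give
$$
h(f(X'))=h(f(X'\circ S^k))\le h(f(F_k))+o(1)\le\varepsilon+o(1).
$$
Thus $h(f(X'))=0$ for every such $f$, and $X'$ is $\Pi'$-measurable. Replacing $w$ by $mw$ completes the induction.

For every $k\in\Z$, the matrix $PM^k-m^kP$ is a polynomial in $N$ without constant term. By \eqref{multiplier} and what we have just proved, $U[wP]$ therefore satisfies \eqref{dispersion} on our factor.

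\textbf{Step 4: frequencies off $E$.}
Let $w\in\mathcal D(\R\setminus E)$. We have $wA=w(i\lambda+\Theta)K$. By a partition of unity and Step 1, this is a finite sum of rows $w'N_r$ and of rows $w'P_r$ with $z_r\not\equiv0$, where each $w'$ is supported in one of the intervals $J$. By Step 3, the rows of the first kind contribute a $\Pi'$-measurable variable to $U[wA]$. The rows of the second kind contribute zero unless $|m_r|\equiv1$, and in that case they satisfy \eqref{dispersion} with a non-affine phase. Proposition \ref{core} shows that $\re U[wA]$ is Gaussian given $\Pi'$. By Lemma \ref{pinsker}(2), it is Gaussian given $\Pi$.

\textbf{Step 5: the exceptional frequencies.}
Now let $w\in\mathcal D(\R)$, and put $Y_t=U[wA]\circ\tau_t$. For $q\in\mathbb N$, define
$$
f_q(\lambda)=\prod_{\lambda_0\in E}\big(1-e^{-iq(\lambda-\lambda_0)}\big)^{L+1}=1+\sum_{j=1}^{(L+1)|E|}c_{q,j}e^{-ijq\lambda}.
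$$
The coefficients $c_{q,j}$ are bounded uniformly in $q$. The row $f_qw$ vanishes to order $L+1$ on $E$. Cutting out small neighbourhoods of $E$ therefore approximates it in $C^L$ by elements of $\mathcal D(\R\setminus E)$. By \eqref{continuity} and Step 4, the variable
$$
\re U[f_qwA]=x+x_q,\qquad\text{where}\quad x=\re Y_0,\quad x_q=\re\sum_jc_{q,j}Y_{-jq},
$$
is Gaussian given $\Pi$. Moreover, for each $\theta\in\R$,
\begin{equation}\label{factor}
\e[e^{i\theta(x+x_q)}\mid\Pi]-\e[e^{i\theta x}\mid\Pi]\,\e[e^{i\theta x_q}\mid\Pi]\longrightarrow0\qquad\text{in }L^1.
\end{equation}
If $Y_0$ is replaced by a finite-valued variable, this follows from Lemma \ref{pinsker}(1). The general case follows by approximating $Y_0$ in $L^p$, the error being uniform in $q$ by stationarity.

Pass to a subsequence along which \eqref{factor} holds almost surely for all rational $\theta$. Since $\sup_q\e|x_q|^p<\infty$, Fatou's lemma gives $\liminf\e[|x_q|^p\mid\Pi]<\infty$ almost surely along this subsequence. Hence, for almost every outcome, there is a further subsequence along which the conditional laws of $x_q$ and of $x+x_q$ converge weakly. The second limit is Gaussian. By \eqref{factor}, it is the convolution of the first limit with the conditional law of $x$. Cram\'er's theorem states that the convolution factors of a Gaussian law are Gaussian. Thus $x$ is Gaussian given $\Pi$.

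By \eqref{approx}, every finite sum $\sum_ja_j^\top AU_{t_j}$ is now Gaussian given $\Pi$. Outside a single null set, this holds for all rational $a_j$ and $t_j$. Right-continuity completes the proof.
\end{proof}

\subsection{Proofs of Theorem \ref{exact} and Theorem \ref{definite}}\label{sub:other}

\begin{proof}[Proof of Theorem \ref{exact}]
Put $A=\Theta'-\Theta$. Suppose first that $U=V+R$ as in the statement. For either drift, the noise of $U$ is the sum of the noises of $V$ and $R$, and these are independent. The two noises of $R$ coincide by (1). The two noises of $V$ are centred Gaussian processes, and they have the same covariance function by \eqref{riccati}. Hence $\Theta\sim\Theta'$.

Conversely, let $\Theta\sim\Theta'$. On paths of polynomial growth, define $Su=u+\kappa*Au$. This map commutes with the shifts, and $U[w]\circ S=U[w(I+K)]$. Since \eqref{inv} holds with $E=\emptyset$, it follows from \eqref{approx} that $S$ preserves $\p$. We do not need it to be invertible.

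By Theorem \ref{main}, the process $AU$ is Gaussian. It is continuous in probability and hence in mean square. Let $\mathcal H$ be the closed span in $L^2$ of its coordinates and the constants. Composition with $S$ is an isometry of $\mathcal H$ into itself, and the coordinates of $D_t=U_t\circ S-U_t=(\kappa*AU)_t$ belong to $\mathcal H$. The Gaussian vectors
$$
\Sigma_k=\sum_{j=0}^{k-1}D_0\circ S^j=U_0\circ S^k-U_0
$$
are tight and therefore bounded in $L^2$. Let $V_0$ be a weak limit point of $-q^{-1}\sum_{k<q}\Sigma_k$. Averaging the identity $\Sigma_k\circ S-\Sigma_k=D_0\circ S^k-D_0$ gives $V_0\circ S-V_0=D_0$. Let $P_0$ be the orthogonal projection of $\mathcal H$ onto its $S$-invariant vectors. Replacing $V_0$ by $V_0-P_0V_0$, we may assume that $P_0V_0=0$. Put
$$
V_t=V_0\circ\tau_t,\qquad R_t=U_t-V_t.
$$
Then $V$ is centred, Gaussian and mean-square continuous, and $R_t\circ S=R_t$.

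The coordinates of $AR_t=AU_t-AV_t$ are invariant elements of $\mathcal H$, so $AR_t=P_0AU_t$. Applying $P_0$ to the identity $(\kappa*AU)_t=V_t\circ S-V_t$ gives $\kappa*AR=0$. Applying $\frac d{dt}+\Theta$ then gives $AR=0$, which is (1). It follows that $V\circ S=V+\kappa*AV$. This process has the law of $V$, so $(I+K)F(I+K)^*=F$, which is \eqref{riccati}.

It remains to prove independence. We first show that $S$ has no eigenvalue $z\ne1$ on the complexification of $\mathcal H$. Suppose that $f\circ S=zf$ with $|z|=1$ and $z\neq1$. Then $\e f=0$. The function $c(t)=\e[AU_t\bar f]$ satisfies $zc=c+A\kappa*c$. Write $c(t)=\int e^{it\lambda}\mu(d\lambda)$. The measure $\mu$ has no atoms, since $\tau$ has no non-constant eigenfunctions. On the other hand,
$$
\big((z-1)I-A(i\lambda+\Theta)^{-1}\big)\mu(d\lambda)=0,
$$
and this matrix is invertible for all but finitely many $\lambda$. Thus $\mu=0$, and $f=0$.

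Since also $P_0V_t=0$, the stationary Gaussian sequence $(V_{t_1},\ldots,V_{t_d})\circ S^k$, $k\ge0$, has a non-atomic spectral measure. Such a sequence is ergodic \cite{CFS}. By the ergodic theorem, every bounded function of $(V_{t_1},\ldots,V_{t_d})$ then has a constant conditional expectation given the $S$-invariant $\sigma$-algebra. As $R$ is measurable with respect to that $\sigma$-algebra, $V$ and $R$ are independent.
\end{proof}

Theorem \ref{definite} is the case $M=I+K$ of the following lemma.

\begin{lemma}\label{symmetric}
Let $\Theta>0$ and let $A$ be symmetric. Let either $M=I+K$ with $\Theta+A>0$, or $M=e^K$. If \eqref{inv} holds with $E=\emptyset$, then $AU=0$.
\end{lemma}

\begin{proof}
Suppose that $K(\lambda)u=zu$ with $\Vert u\Vert=1$ and $|\Phi(z)|=1$. With $\theta=u^*\Theta u>0$ and $a=u^*Au\in\R$, we have $a=z(i\lambda+\theta)$. In the first case, $|i\lambda+\theta+a|=|i\lambda+\theta|$ and $\theta+a>0$, so $a=0$ and $z=0$. In the second case $z$ is imaginary, and taking imaginary parts gives $z=0$. In particular, $1$ is the only possible eigenvalue of $M(\lambda)$ on the unit circle. Note also that $M(\lambda)$ is always invertible.

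For $\chi\in C_c^\infty(\R)$, define the vector field $X_k(t)=U[\chi M^k]\circ\tau_t$ row by row. It is stationary on $\Z\times\R$. By \eqref{continuity} and the Borel-Cantelli lemma, it grows at most polynomially. Its Fourier transform $\hat X(\omega,\lambda)$ is thus a compactly supported distribution on $(\R/2\pi\Z)\times\R$, and
$$
(e^{i\omega}I-M(\lambda))\hat X=0.
$$
Hence $\hat X$ is supported in $\{\omega=0\}$, and some power of $e^{i\omega}-1$ annihilates it. This means that $k\mapsto X_k(0)$ is almost surely a polynomial. A stationary sequence cannot tend to infinity with positive probability, so this polynomial is constant. Therefore $U[w(M-I)]=0$ for all $w\in\mathcal D(\R)$.

By the first paragraph, $f(z)=z/(\Phi(z)-1)$ is holomorphic near the spectrum of each $K(\lambda)$. Since $wA=w(i\lambda+\Theta)f(K)(M-I)$, we obtain $U[wA]=0$ for all $w$. Now \eqref{approx} gives $AU=0$.
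\end{proof}

\subsection{Proofs of Theorem \ref{estimation} and Corollary \ref{clt}}\label{sub:est}

\begin{proof}[Proof of Theorem \ref{estimation}]
\textbf{Item (1):}
In both settings $U$ is ergodic. The ergodic theorem for variables with values in $C(\mathcal P)$ gives almost sure uniform convergence of each coordinate of $\hat\Psi_T$. The $j$th coordinate is bounded by $2^{-j}$, so $\hat\Psi_T\to\Psi$ uniformly on $\mathcal P$ in the norm of $l^2$, and $\Psi$ is continuous. Hence every limit point $\Xi$ of $\hat\Theta_T$ satisfies $\Psi(\Xi)=\Psi(\Theta)$. By right-continuity and the stationarity of increments, this means that $\Xi\sim\Theta$. Corollary \ref{ident} or Theorem \ref{definite} gives $\Xi=\Theta$.

\textbf{Item (2):}
The variable $\ell_j(G^\Xi)$ is affine in $\Xi$, and its gradient is bounded by $b_j\int_0^{s_j}\Vert U_s\Vert\,ds$. Thus the $j$th coordinate of the derivative of $\hat\Psi_T$ is bounded by $2^{-j}T^{-1}\int_0^T\Vert U_s\Vert\,ds$, and that of $\Psi$ by $2^{-j}\e\Vert U_0\Vert$. As above, it follows that $\Psi$ is continuously differentiable, and that the derivatives of $\hat\Psi_T$ converge almost surely to that of $\Psi$, uniformly on compact sets.

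Suppose that $\Lambda A=0$ for some $A\in\mathbb M$. Then
$$
\e\Big[\ell\Big(A\int_0^\cdot U_s\,ds\Big)e^{i\ell(G)}\Big]=0
$$
for every $\ell=\ell_j$. By continuity in $L^1$ and stationarity, this extends to all finite linear combinations of increments. By Riemann sums, it extends further to $\ell(g)=\re\int\check v'(-s)g(s)\,ds$ with $v\in\mathcal D(\R)$. Taking $v=w(i\lambda+\Theta)^{-1}$ and using \eqref{noise}, we obtain
$$
\e\big[\re U[wK]\,e^{i\re U[w]}\big]=0,\qquad w\in\mathcal D(\R).
$$
Replacing $w$ by $we^{uK}$ shows that $u\mapsto\e\exp(i\re U[we^{uK}])$ has zero derivative. The differentiation is justified by \eqref{continuity} with $p=1$. Comparing $u=0$ with $u=1$ and using linearity in $w$, we see that $e^K$ preserves $U$, with $E=\emptyset$. In setting (A), Proposition \ref{filter} shows that $AU$ is Gaussian. In setting (B), Lemma \ref{symmetric} gives $AU=0$. In both cases $A=0$, so $\Lambda$ is injective.

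By item (1), $\hat\Theta_T$ is eventually an interior point of $\mathcal P$. The first order condition then reads
$$
\Lambda_T^*\big(\hat\Psi_T(\Theta)-\Psi_0+\tilde\Lambda_T(\hat\Theta_T-\Theta)\big)=0.
$$
Here $\Lambda_T$ is the derivative of $\hat\Psi_T$ at $\hat\Theta_T$, and $\tilde\Lambda_T$ is the average of the derivative over the segment from $\Theta$ to $\hat\Theta_T$. Both converge to $\Lambda$ almost surely. Therefore
$$
\hat\Theta_T-\Theta=-\big((\Lambda^*\Lambda)^{-1}\Lambda^*+o(1)\big)\big(\hat\Psi_T(\Theta)-\Psi_0\big),
$$
where $o(1)$ tends to zero almost surely in operator norm. Slutsky's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{clt}]
The $j$th coordinate of $\hat\Psi_T(\Theta)$ averages a bounded function of the increments of $G$ over a window of length $s_j$. Its bias is at most $\omega_j\min(1,s_j/T)$. By the covariance inequality for strong mixing, its variance is at most $C\omega_j^2(1+s_j)/T$. Thus the $j$th coordinate of $\sqrt T(\hat\Psi_T(\Theta)-\Psi_0)$ has second moment at most $C4^{-j}$, uniformly in $T$, which gives tightness in $l^2$. Bounded stationary sequences with summable strong mixing coefficients satisfy the central limit theorem \cite[Theorem 18.5.4]{IL}. Applying this to integrals over unit time intervals shows that any finite set of coordinates has a centred Gaussian limit. The claim follows from Theorem \ref{estimation}(2).
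\end{proof}

\end{document}
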